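# Sharp bounds on the order of convergence at degenerate isolated solutions of smooth generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a finite-dimensional generalized equation $0\in f(x)+G(x)$ can be solved when its solution satisfies only a Hölder bound $\|x-x^*\|^\ell\le\kappa\,\mathrm{dist}(0,f(x)+G(x))$. We assume that $f$ is $C^\infty$ and that the graph of $G$ is a countable union of smooth manifolds of dimension at most $d$. For large $\ell$ and $0\le p\le\ell$, we construct a method that evaluates $f$ and its first $p$ derivatives at one point per step and whose R-order $\tau$ satisfies
$$\log\tau\ \ge\ \gamma_d\,\log(p+2)\left(\frac{\log((p+2)\log\ell)}{\log\ell}\right)^{d-1}.$$
Apart from the constant $\gamma_d>0$, no deterministic method does better, even on real analytic systems of $d$ equations in $d$ unknowns. For such systems, the best order with second derivatives is therefore $1+\Theta((\log\log\ell/\log\ell)^{d-1})$, and the order of differentiation needed for cubic convergence is $\exp\Theta((\log\ell)^{1-1/d})$ when $d\ge2$. The results are asymptotic and assume exact arithmetic.

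## 1. Introduction

Let $V$ be an open subset of $\mathbb R^n$, let $f:V\to\mathbb R^m$ be a function, and let $G$ be a set-valued map from $\mathbb R^n$ to $\mathbb R^m$. We are concerned with the inclusion
$$0\in f(x)+G(x).\tag{1}$$

Dontchev [3] obtained quadratic convergence for (1) by linearizing $f$. Geoffroy, Hilout and Piétrus [5] accelerated his method by using the Taylor polynomial of degree two, and obtained cubic convergence. Both results assume the Aubin property. At an isolated solution $x^*$, that property gives the local estimate
$$\|x-x^*\|^\ell\le\kappa\,\mathrm{dist}(0,f(x)+G(x))\tag{2}$$
with $\ell=1$. When the property fails, (2) still holds for analytic data, and the exponent $\ell$ measures the degeneracy.

Methods under Hölder conditions of this kind are studied in [4, 8, 11]. The usual estimate for a Taylor model of degree $p$ gives the order $(p+1)/\ell$, so it yields nothing once $\ell\ge p+1$. For instance, the superlinear results of Lee and Wright [8], which need little smoothness and allow nonisolated solutions, require $\ell<2$.

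For one equation in one unknown there is no such barrier. Schröder's method [13] uses $f,f',f''$ and is quadratic at a zero of any finite multiplicity. For systems, deflation [7, 10] restores quadratic convergence, using derivatives whose order grows with the singularity. Power series endgames [12] extrapolate along a path, and Karapetyants, Kolmogorov and Zapata [6] recently gave a superlinear endgame for polynomial systems of corank one. In the other direction, Brent, Winograd and Wolfe [2] showed that $p$ derivatives allow order at most $p+2$ at a simple scalar zero.

Here we determine how much acceleration survives under (2). Put
$$E_d(p,\ell)=\log(p+2)\left(\frac{\log((p+2)\log\ell)}{\log\ell}\right)^{d-1}.$$
For smooth data, large $\ell$ and $p\le\ell$, we show that the logarithm of the best worst-case order is comparable to $E_d(p,\ell)$, where $d$ is the dimension of the graph of $G$. So the number of evaluations needed to double the number of correct digits is only polylogarithmic in $\ell$, even without derivatives. For fixed $p$ and $d\ge2$ this number is nevertheless unbounded: no method for systems has, as Schröder's does, a superlinear order independent of the singularity. To our knowledge both bounds are new.

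An example suggests where the logarithms come from. Let $f(y,z)=(u,\ z^\ell+Au)$, where $u=y-\psi(z)$ and the functions $A,\psi$ are unknown. The term $z^\ell$ is hidden until $|u|$ is about $|z|^\ell$. Reaching this accuracy takes about $\log\ell$ Newton steps, and the work must be repeated after each improvement of $z$. In dimension $d$ such loops are nested $d-1$ deep.

Section 2 gives the definitions and assumptions. The method is constructed in Section 3, and Section 4 proves the matching bound.

## 2. Preliminaries and standing assumptions

**Definition 2.1.** A *method of degree $p$* is a deterministic rule that produces points $\xi_1,x_1,\xi_2,x_2,\dots$ of $V$. The evaluation point $\xi_k$ depends only on the values of $f,\nabla f,\dots,\nabla^pf$ at $\xi_1,\dots,\xi_{k-1}$. The approximation $x_k$ depends only on those at $\xi_1,\dots,\xi_k$. The method *converges with order* $\tau>1$ on $f$ if, for some $\vartheta\in(0,1)$,
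$$\|x_k-x^*\|\le\vartheta^{\tau^k}\quad\text{for all large }k.$$

The rule may use $V$, $G$ and $\ell$, and its memory is unrestricted. As in [2], only evaluations of $f$ are counted.

Our method is assembled from finite computations of the following kind. Let $h$ be a real $C^\infty$ function near the origin of $\mathbb R^d$.

**Definition 2.2.** A *program* has as inputs a number $t\ne0$, a point $x\in\mathbb R^d$ and possibly some real parameters. It computes a finite list of *registers*, each of which is one of the following:

- a rational constant, the number $t$, or a parameter;
- the sum or product of two earlier registers;
- the reciprocal of an earlier register, or its quotient by $t$;
- a value $\partial^\beta h(x+w)$, where $w$ is a vector of earlier registers.

The *cost* is the number of points $x+w$ used. The *degree* is the largest $|\beta|$ that occurs.

There are countably many programs. The coordinates of $x$ are not registers, so programs commute with translations. We may therefore place an unknown zero of $h$ at the origin when we analyse them.

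Let $\mathcal O$ be the ring of germs at the origin of $C^\infty$ functions of a variable $\sigma$ and of finitely many other variables, which will be clear from the context. For vectors, membership in an ideal is meant componentwise. The *reduction* of a germ is its restriction to $\sigma=0$. By Hadamard's lemma, a germ lies in $\sigma\mathcal O$ exactly when its reduction is zero.

Run a program with $t=\sigma$ and $x\in\sigma\mathcal O$, treating the parameters as variables. We call the run *regular* if, at each instruction in turn:

- any register to be inverted is a unit of $\mathcal O$;
- any register to be divided by $\sigma$ lies in $\sigma\mathcal O$;
- any vector $w$ used for an evaluation lies in $\sigma\mathcal O$.

All registers then belong to $\mathcal O$, and they describe the numerical run near the origin for $\sigma\neq0$.

Regularity persists if the base point of the germs is moved slightly within $\{\sigma=0\}$. It also persists if we substitute germs vanishing at the origin for the other variables, and a unit times $\sigma^g$, $g\ge1$, for $\sigma$. In the latter case a division by $t$ is read as a division by that unit and $g$ successive divisions by $\sigma$.

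The next lemma says that a computation can break down only after it has revealed something about the cause.

**Lemma 2.1.** *Let $\chi$ be a group of variables, distinct from $\sigma$ and from the parameters. Suppose that a run is not regular, but becomes regular when its input is restricted to $\chi=0$. Then it has a regular initial segment whose last register is a quotient by $\sigma$ and has a reduction that depends on $\chi$.*

*Proof.* Take the longest regular initial segment. Suppose that none of its reductions depends on $\chi$. They then coincide with those of the restricted run. The three conditions for regularity involve only reductions, so the next instruction is regular too, a contradiction.

Now stop at the first register whose reduction depends on $\chi$. Sums, products and reciprocals preserve independence of $\chi$, and an evaluation has the constant reduction $\partial^\beta h(0)$. Hence this register is a quotient by $\sigma$. $\square$

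Our assumptions on (1) are the following.

**(H0)** The graph of $G$ is a countable union of $C^\infty$ submanifolds of dimension at most $d$.

**(H1)** $f$ is $C^\infty$ on $V$.

**(H2)** There are a solution $x^*\in V$ of (1) and a constant $\kappa$ such that (2) holds for all $x\in V$.

For ordinary equations, (H0) holds with $d=n$. By stratification, it holds whenever the graph of $G$ is subanalytic of dimension at most $d$. This covers variational inequalities over closed convex semialgebraic sets, again with $d=n$. If $f$ is analytic and the graph is closed and subanalytic, the Łojasiewicz inequality gives (H2) for some $\ell$ near every isolated solution. See [1] for these facts, which the proofs below do not use.

## 3. Convergence analysis

Our first main result is the following.

**Theorem 3.1.** *For each $d\ge1$ there are $\gamma_d>0$ and $\ell_d$ with the following property. Let $\ell\ge\ell_d$ and $0\le p\le\ell$, and assume (H0). Then there is a method of degree $p$, depending only on $V,G,d,p,\ell$, that converges with order $\exp(\gamma_dE_d(p,\ell))$ on every $f$ satisfying (H1) and (H2).*

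The proof reduces (1) to finding the zero of a $C^\infty$ function $h$ such that, near the origin of $\mathbb R^d$ and for some $\gamma>0$,
$$h(0)=0,\qquad |h(x)|\ge\gamma\|x\|^{2\ell}.\tag{3}$$
As in Lecerf's deflation [7], we recover the coordinates of the zero successively.

A *solver of rank $\nu$, exponent $r$ and order $b$*, for integers $0\le\nu\le d$, $r\ge1$ and $b\ge3$, is a program without parameters with these properties:

- it is regular on the input $t=\sigma$, $x=\sigma^r\zeta$, where $\zeta_1,\dots,\zeta_d$ are variables;
- it returns a displacement $w\in\mathbb R^\nu\times\{0\}$ with $x+w\in\sigma^r\mathcal O$;
- after restriction to $\zeta_{\nu+1}=\dots=\zeta_d=0$, one has $x+w\in\sigma^{rb}\mathcal O$.

Thus a solver improves the first $\nu$ coordinates, provided the others are exact. The program that returns $w=0$ is a solver of rank $0$, exponent $1$, cost $0$, degree $0$ and any order.

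**Proposition 3.1.** *Assume (3). Suppose that there is a solver of rank $\nu<d$, exponent $r$, order $b$, cost $c$ and degree $q$. Let $b'\ge3$ be an integer and put*
$$M=(r+2)b',\qquad J=4+\frac{\log(4\ell)}{\log(b-1)}.$$
*After a permutation of the last $d-\nu$ coordinates, there are solvers of rank $\nu+1$, exponent $r+2$ and order $b'$ of each of the following kinds:*

*(a) cost at most $Jc+1$ and degree at most $q+2M$;*

*(b) cost at most $Jc+(M+1)^{d+1}\big((3M+4)c+1\big)$ and degree at most $q$.*

*Proof.* We iterate the given solver although the last coordinates are inexact. The iteration must soon break down, and Lemma 2.1 then supplies an equation for one more coordinate.

*Step 1: iteration until breakdown.* Write $x=(y,z)\in\mathbb R^\nu\times\mathbb R^{d-\nu}$, and let $\Phi(t,y,z)$ be the new value of $y$ given by the solver. Put
$$R=r+1,\qquad \rho=b-1,\qquad t_j=\sigma^{\rho^{j-1}},\qquad s_j=t_j^r,$$
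so that $s_j^b=s_js_{j+1}$. Start from $(y_0,z)=\sigma^R\zeta$, where $\zeta=(\upsilon,\chi)$. *Stage $j$* computes
$$y_j=\Phi(t_j,y_{j-1},z).$$

Suppose that $y_{j-1}\in\sigma\mathcal O$ has been computed by a regular run, and that its restriction to $\chi=0$ is divisible by $\sigma s_j$. This is true for $j=1$. With parameters $\eta,\eta'\in\mathbb R^\nu$, put $Y=y_{j-1}+s_j\eta$ and $Y'=y_{j-1}+s_j\eta'$. *Test $j$* is the program, with input point $(y_{j-1},z)$, that computes
$$\frac{\Phi(t_j,Y,z)-\Phi(t_j,Y',z)}{s_j^b}\qquad\text{and}\qquad\frac{h(Y,z)}{s_j}.$$
By the definition of a solver and $h(0)=0$, it is regular after restriction to $\chi=0$.

Suppose that test $j$ is regular without this restriction. Taking $\eta=0$ shows that stage $j$ is regular and that $y_j\in\sigma\mathcal O$. The restriction of $y_j$ to $\chi=0$ is divisible by $s_j^b$, hence by $\sigma s_{j+1}$. So we may pass to test $j+1$. Moreover, the first quotient vanishes for $\eta=\eta'=0$, and Hadamard's lemma gives a matrix $B_j$ of smooth germs such that
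$$\Phi(t_j,y_{j-1}+s_j\eta,z)=y_j+s_{j+1}\,(s_jB_j\eta).\tag{4}$$

Regularity of the second quotient gives $h(y_{j-1},\sigma^R\chi)\in s_j\mathcal O$. Fixing a small $\chi\ne0$ and using (3), we get $r\rho^{j-1}\le2R\ell$, so $\rho^{j-1}\le4\ell$.

Consequently some test is not regular. From now on $j$ is the index of the first such test. It satisfies $j+2\le J$.

*Step 2: a new equation.* Lemma 2.1 provides a regularly computed register $D(\sigma,\upsilon,\chi,\eta,\eta')$ of test $j$ whose reduction depends on $\chi$. This register is a quotient by $\sigma$, formed either inside a call of the solver or during one of the final divisions. Its value therefore depends only on $\sigma,Y,Y',z$. If $y_{j-1}$ is replaced by $y_{j-1}+s_j\theta$ with $\theta\in\sigma\mathcal O$, its computation remains regular and gives
$$D(\sigma,\upsilon,\chi,\eta+\theta,\eta'+\theta).\tag{5}$$

The run with $\upsilon=0$ starts from $y_0+s_1(-\sigma\upsilon)$. By (4), it reaches $y_{j-1}+s_j\theta$ for some $\theta\in\sigma\mathcal O$. Hence, by (5), the reduction of $D$ does not depend on $\upsilon$.

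Choose a box around the origin on which all these finitely many identities hold and all inverted registers are nonzero. After permuting the coordinates of $\chi$, we can find a rational point $(0,0,\chi_0,\eta_0,\eta_0')$ of the box at which $\partial D/\partial\chi_1\ne0$.

Define $\Psi(\sigma,x)\in\mathbb R^{\nu+1}$ as follows. Its first $\nu$ components are $\sigma^{-R}(\Phi(\sigma,y,z)-y)$. Its last component is the value of $D$ for the parameters $\eta_0,\eta_0'$, when the stages are started from $(y,z+\sigma^R\chi_0)$. This is a program of cost at most $(j+2)c+1$ and degree at most $q$.

To examine the first components, write $\Phi(\sigma,\sigma^r\zeta)=\sigma^r\varphi(\sigma,\zeta)$. Since $b\ge3$, we have $\varphi(\sigma,\upsilon,0)\in\sigma^2\mathcal O$. At $x=\sigma^R\zeta$, the first components equal $\varphi(\sigma,\sigma\zeta)/\sigma-\upsilon$. They are smooth, with reduction $\partial_\chi\varphi(0)\chi-\upsilon$.

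The program for $\Psi$ is thus regular on this input, and
$$\Psi(\sigma,\sigma^R\zeta)=\psi(\sigma,\zeta)$$
with $\psi$ smooth. At the origin, the Jacobian of $\psi$ with respect to $(\upsilon,\chi_1)$ is block triangular and invertible.

*Step 3: extrapolation.* The germ $\psi(\sigma,0)$ is unknown. We remove its first $M$ terms by a differential form of Richardson extrapolation. Let
$$\Theta(\sigma,\zeta)=\partial_\alpha^M\,\psi\big(\sigma(1+\alpha),(1+\alpha)^{-R}\zeta\big)\Big|_{\alpha=0}.$$
Then $\Theta(\sigma,0)\in\sigma^M\mathcal O$. Also $\partial_\zeta\Theta(0)$ equals $\partial_\zeta\psi(0)$ times the nonzero number $(-1)^MR(R+1)\cdots(R+M-1)$.

For $v\in\mathbb R^{\nu+1}$, identified with $(v,0)\in\mathbb R^d$, put
$$g(\alpha,v)=\Psi\big(\sigma(1+\alpha),\,x+\sigma^Rv\big),$$
so that $\partial_\alpha^Mg(0,v)=\Theta(\sigma,\zeta+v)$. Suppose that a regular run has computed
$$\partial_\alpha^M\partial_v^\beta g(0,0)\pmod{\sigma^M\mathcal O},\qquad|\beta|\le M.\tag{6}$$
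Let $P(v)$ be the resulting approximate Taylor polynomial of $v\mapsto\Theta(\sigma,\zeta+v)$.

Now substitute $\zeta=\sigma\zeta'$, so that $x=\sigma^{r+2}\zeta'$. Then $P(0)\in\sigma\mathcal O$, and $P'(0)$ is invertible over $\mathcal O$. The iteration
$$v_0=0,\qquad v_{i+1}=v_i-P'(0)^{-1}P(v_i)$$
uses no evaluation of $h$. By induction, $v_i\in\sigma\mathcal O$ and $P(v_i)\in\sigma^{i+1}\mathcal O$. It follows that
$$\Theta(\sigma,\zeta+v_M)-\Theta(\sigma,0)\in\sigma^M\mathcal O.$$
When the last $d-\nu-1$ coordinates of $\zeta$ vanish, the left side is an invertible matrix over $\mathcal O$ times the first $\nu+1$ coordinates of $\zeta+v_M$. In that case $\zeta+v_M\in\sigma^M\mathcal O$. Hence the displacement $w=\sigma^Rv_M$ defines a solver of rank $\nu+1$, exponent $r+2$ and order $b'$.

*Step 4: computing (6).* For (a), differentiate every instruction of the program for $g$ up to $2M$ times in $(\alpha,v)$ at $(0,0)$. The chain rule uses the same evaluation points, the same reciprocals, and derivatives of $h$ of order at most $q+2M$. Divisions by $\sigma$ remain regular, because these differentiations preserve $\sigma\mathcal O$. This proves (a).

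For (b), use forward differences of $g$ on the grid $\varepsilon\{0,\dots,M\}^{\nu+2}$, where $\varepsilon$ is a power of $\sigma$ divisible by $\sigma^M$. A difference quotient agrees with the corresponding derivative modulo $\varepsilon\mathcal O$. The differences have order at most $2M$, so it suffices to compute $g$ at each node modulo $\varepsilon^{2M+1}\mathcal O$.

If $j\le3M+2$, take $\varepsilon=\sigma^M$ and compute each value exactly. This costs at most $(3M+4)c+1$ per node.

Otherwise put $i=j-3M-1$ and $\varepsilon=\sigma^Ms_i$. Run stages $1,\dots,i-1$ only at the node $(0,0)$, and use the resulting $y_{i-1}$ to start stage $i$ at every node. The true $y_{i-1}$ depends smoothly on $(\alpha,v)$, so the error committed lies in $\varepsilon\mathcal O\subset\sigma s_i\mathcal O$. Replacing $\sigma$ by $\sigma(1+\alpha)$ changes each scale $s_i$ only by a unit.

By (4), stages $i,\dots,j-1$ remain regular, and they end with an error $s_j\theta$ where $\theta\in s_{j-1}\mathcal O$. By (5), the error in $g$ lies in $s_{j-1}\mathcal O$. Finally,
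$$s_{j-1}=s_i^{\rho^{3M}}\in\varepsilon^{2M+1}\mathcal O,$$
because $\varepsilon$ divides $s_i^{M+1}$ and $\rho^{3M}\ge8^M\ge(M+1)(2M+1)$.

The shared stages cost at most $Jc$, and each node again costs at most $(3M+4)c+1$. This proves (b). $\square$

*Proof of Theorem 3.1.* Put $L=\log\ell$. Constants denoted by $C$ depend only on $d$. We first show that, under (3) and for large $\ell$, there is a solver of rank $d$ and degree at most $p$ whose order $b$ and cost $c$ satisfy
$$\frac{\log(b-1)}{c+1}\ge\gamma_dE_d(p,\ell).\tag{7}$$
We apply Proposition 3.1 $d$ times, starting from rank $0$. All exponents are at most $2d+1$.

Suppose that $p\ge L$. Use (a) each time, with order $b=\lfloor p/(2d(2d+1))\rfloor$. The final degree is at most $p$. The solver of rank one costs at most $1$, and $J\le CL/\log p$ because $p\le\ell$. Hence $c\le C(L/\log p)^{d-1}$, which gives (7).

Suppose that $p<L$. For rank one, use (a) with order $b_1=\lfloor p/6\rfloor$ if $p\ge18$, and (b) with order $b_1=3$ otherwise. The cost is at most $C$, and $\log(b_1-1)\ge C^{-1}\log(p+2)$. This settles $d=1$. For the higher ranks, use (b) with order $b=\lfloor L^{1/(2d+4)}\rfloor$, so that $M^{d+2}\le C\sqrt L$. Rank two costs at most $CL/\log(p+2)$, and each further rank multiplies the bound by at most $CL/\log L$. Hence
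$$c\le C\,\frac{L}{\log(p+2)}\Big(\frac L{\log L}\Big)^{d-2}.$$
Since $\log(b-1)\ge C^{-1}\log L$, this gives (7).

We have $\log((p+2)L)\le2L$. After decreasing $\gamma_d$, (7) can therefore also be met by a solver of full rank for functions of fewer than $d$ variables.

We now return to (1). By (H0), the part of the graph of $G$ over $V$ is covered by countably many smooth embeddings $\omega\mapsto(X(\omega),Z(\omega))$ into that graph, each with at most $d$ variables. For each of them put
$$h(\omega)=\|f(X(\omega))+Z(\omega)\|^2.$$
One evaluation of $f,\dots,\nabla^pf$ gives the derivatives of $h$ up to order $p$ at one point. By (H2),
$$\|X(\omega)-x^*\|^{2\ell}\le\kappa^2h(\omega).\tag{8}$$

One of the embeddings sends some $\omega^*$ to $(x^*,-f(x^*))$. For that embedding,
$$\|Z(\omega)+f(x^*)\|\le h(\omega)^{1/2}+\|f(X(\omega))-f(x^*)\|.$$
Together with (8), this shows that $h$ satisfies (3) with the origin placed at $\omega^*$.

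Take a solver of full rank satisfying (7). There are $\delta,K>0$ such that, for $0<t\le\delta$ and $\|\omega-\omega^*\|\le\delta t^r$, it is well defined and $\|\omega+w-\omega^*\|\le Kt^{rb}$. Consider the iteration
$$\omega_{i+1}=\omega_i+w(t_i,\omega_i),\qquad t_{i+1}=t_i^{b-1}.\tag{9}$$
Choose a small rational $t_0>0$ and a rational point $\omega_0$ with $\|\omega_0-\omega^*\|\le\delta t_0^r$. By induction, $\|\omega_i-\omega^*\|\le\delta t_i^r$ for all $i$. Since $h(\omega)=O(\|\omega-\omega^*\|^2)$, we also have $h(\omega_i)\le t_i$ for all $i$.

It remains to remove the dependence of these choices on $f$. We do this by enumeration, in the spirit of Levin [9]. A *candidate* consists of one of the embeddings, a program of degree at most $p$ and cost $c$ that returns a displacement, an integer $b\ge3$ satisfying (7), and rational initial data with $0<t_0<1$. The candidates form a countable list that does not depend on $f$.

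The method runs (9) for each candidate in turn, spending one extra evaluation per iteration to check that $h(\omega_i)\le t_i$. It abandons a candidate when this check fails or an operation is undefined. Its approximation is the latest checked point $X(\omega_i)$, or a fixed point of $V$ before any check has succeeded.

We have found a candidate that would never be abandoned. So after finitely many steps the method stays with some candidate forever. By (8), it then converges with order $(b-1)^{1/(c+1)}$, and (7) completes the proof. $\square$

In the final phase, each iteration uses a fixed number of arithmetic operations and of evaluations of $f$ and the embedding. No auxiliary inclusion is solved. We give no bound on the length of the initial search.

## 4. Optimality of the order

Our second main result shows that Theorem 3.1 is sharp for ordinary analytic systems.

**Theorem 4.1.** *Let $V=(-1,1)^n$, $m=n$ and $G\equiv\{0\}$. There are $C_n$ and $\ell_n'$ such that the following holds for $\ell\ge\ell_n'$ and $0\le p\le\ell$. For every method of degree $p$ there is a real analytic $f$ satisfying (H2) on which the method does not converge with any order greater than $\exp(C_nE_n(p,\ell))$.*

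*Proof.* As in [2], we modify $f$ while the method runs, without changing the answers already given. The additional task is to move the zero while keeping it degenerate.

*Step 1: parameters.* Put $\mu=p+1$, $L=\log\ell$ and $\Lambda=\log((p+2)L)$. Until the last paragraph of the proof, assume that $n\ge2$ and $2n(2n+1)\Lambda\le L$. Define
$$a=\lfloor\ell^{1/(n-1)}\rfloor,\qquad N_2=\Big\lfloor\frac L{2n\log(16\mu)}\Big\rfloor,\qquad N_i=\Big\lfloor\frac L{2n(2n+1)\Lambda}\Big\rfloor\quad(3\le i\le n),$$
$$a_i=a^{i-1},\qquad T_1=1,\qquad T_i=N_iT_{i-1},\qquad K_i=16\mu T_i^2.$$
For large $\ell$ we have $1\le N_i\le L$ and $\log a\ge L/n$. Hence
$$\log K_i\le(2n+1)\Lambda,\qquad K_{i-1}^{N_i}\le\sqrt a,\qquad30\mu T_n\le\sqrt a.\tag{10}$$

At every moment the function has the form
$$f=AU,\qquad U=(u_1^{a_1},\dots,u_n^{a_n})^{\mathsf T},$$
where $u$ is a real polynomial map and $A$ is a real polynomial matrix. Initially $u(x)=x$ and $A=I$. Norms of functions are suprema over the complex polydisc of radius $2$. Step 5 shows that the total changes are small, so that $\|u_i\|\le3$ and $\|A\|\le2$ throughout.

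We list the points $\xi_1,x_1,\xi_2,x_2,\dots$ as the method produces them. Each listed point $x$ will carry a *label* $l(x)\in\{1,\dots,n\}$ and a *weight*
$$\mathrm{wt}(x)=\log_2\frac6{|u_{l(x)}(x)|}\ge1.$$
Fix a large $S_0\ge\max(100,nT_n)$, and let $S$ be $S_0$ plus the sum of all weights.

*Step 2: blocks.* A *block of level 1* lists the next point, performs a *move of level 1*, and only then fixes the derivatives of $f$ of order at most $p$ at that point. A *block of level $i\ge2$* consists of $N_i$ blocks of level $i-1$, followed by a *move of level $i$*. It lists $T_i$ points.

We construct the moves by induction on $i$ so that the following hold.

- **(P1)** A move of level $i$ changes only $u_i$ and $A$, and it preserves all derivatives already fixed.
- **(P2)** Points with label at least $i$ keep their labels and weights during the move. Any point that receives a label $l>i$ has weight at most one more than that of some point already labelled $l$.
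- **(P3)** If all labels are at least $i$ at the start of a block of level $i$, the same holds at its end, and $S$ is multiplied by at most $K_i$.

Consider such a block. Write $T=T_i$, and let $\lambda$ be the value of $S$ at its start. At most $nT\le S_0$ moves of lower level precede its final move. By (P2), every point with label at least $i$ therefore has weight at most $\lambda$ just before that move.

At most $T$ other points are present. If $i=1$, there is only the new point, which has no label yet. If $i\ge2$, they have label $i-1$, and (P3) and (10) bound their total weight by $\sqrt a\,\lambda$.

*Step 3: moving the zero.* Among these other points, give the label $i$ to those with $|u_i(x)|\ge6\cdot2^{-\lambda}$. Call the rest *near*, and call all points now labelled at least $i$ *far*. Each far point has weight at most $\lambda$. Their total weight, and hence their number, is at most $2T\lambda$. Put
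$$H=2\mu T\lambda,\qquad\Pi=\prod_{x\text{ far}}\Big(1-\frac{u_{l(x)}}{u_{l(x)}(x)}\Big)^\mu .$$
Then $\|\Pi\|\le2^H$, and $\Pi$ vanishes to order at least $\mu$ at every far point.

Say that a far point $x$ *shadows* a near point $x'$ if $|u_{l(x)}(x')|\ge\frac12|u_{l(x)}(x)|$. If $x'$ is not shadowed, then $|\Pi(x')|\ge2^{-H}$. For such a point, at most one of the $T+1$ numbers $\delta\in2^{-3H}\{0,\dots,T\}$ violates
$$|u_i(x')+\delta\Pi(x')|\ge2^{-4H-1}.\tag{11}$$
Choose $\delta$ so that (11) holds at every unshadowed near point, and replace $u_i$ by $\tilde u_i=u_i+\delta\Pi$. We have $\|\delta\Pi\|\le2^{-H}$.

If a near point is shadowed by a point with label $l>i$, it receives the label $l$ at the end of the move. Every other near point receives the label $i$. It satisfies (11), either by the choice of $\delta$ or because $|u_i(x')|\ge3\cdot2^{-\lambda}$. Thus (P2) holds.

Each of the $T$ points listed during the block now has weight at most $4H+4$. So $S\le\lambda+T(4H+4)\le K_i\lambda$, which is (P3).

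If $i=1$, all points with fixed derivatives are far. Then (P1) holds with $A$ unchanged.

*Step 4: restoring the answers when $i\ge2$.* Write
$$\tilde u_i^{a_i}-u_i^{a_i}=\Pi\Delta,\qquad\Delta=\delta\sum_{e=0}^{a_i-1}u_i^e\,\tilde u_i^{\,a_i-1-e}.$$
We first replace $\Delta$ by a very small polynomial with the same derivatives of order at most $p$ at the near points. At these points, $|u_i|$ and $|\tilde u_i|$ are at most $\varrho=7\cdot2^{-\lambda}$.

Each term of $\Delta$ has a factor $v^e$ with $v\in\{u_i,\tilde u_i\}$ and $e\ge(a_i-1)/2$. Replace this factor by $P(v)$, where $P$ is the Hermite interpolant of $z^e$ at the nodes $v(x')$, with each near point $x'$ counted $\mu$ times. (If there are no near points, take $P=0$.) The divided differences of order $s$ are at most $\binom es\varrho^{e-s}$ in modulus. Newton's interpolation formula and (10) give, for $|z|\le3$,
$$|P(z)|\le\sum_{s<\mu T}\binom es\varrho^{e-s}4^s\le5^e\varrho^{a_i/4}.$$
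We obtain a polynomial $\hat\Delta$ such that $\Delta-\hat\Delta$ vanishes to order at least $\mu$ at the near points. Since $\lambda\ge100$,
$$\|\hat\Delta\|\le a_i5^{a_i}\varrho^{a_i/4}\le2^{-a_i\lambda/5}.$$

Next define polynomials $Q$ and $B$ by
$$Q=\prod_{x'\text{ near}}\Big(1-\frac{U_{i-1}}{U_{i-1}(x')}\Big)^\mu=1-BU_{i-1}.$$
Before the move, the near points had label $i-1$ and total weight at most $\sqrt a\,\lambda$. Regard $Q$ as a polynomial in $U_{i-1}$. On the disc of radius $3^{a_{i-1}}$ it is bounded by $2^{\mu a_{i-1}\sqrt a\,\lambda}$. By the maximum principle on that disc, $\|B\|$ has the same bound. So $\Gamma=\Pi\hat\Delta B$ satisfies, by (10),
$$\log_2\|\Gamma\|\le2\mu T\lambda+\frac{\mu a_i\lambda}{\sqrt a}-\frac{a_i\lambda}5\le-\frac{a_i\lambda}{10}\le-\lambda.$$

Replace $A$ by $A(I-\Gamma\,\mathbf e_i\mathbf e_{i-1}^{\mathsf T})$, where $\mathbf e_i$ is the $i$th basis vector. The total change of $f$ during the move is
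$$(\Pi\Delta-\Gamma U_{i-1})\,A\mathbf e_i=\Pi\,\big(\Delta-\hat\Delta+\hat\Delta Q\big)\,A\mathbf e_i.$$
This vanishes to order at least $\mu=p+1$ at all listed points, which proves (P1).

*Step 5: the limit.* Perform blocks of level $n$ forever. A move changes $u$ and $A$ by at most $2^{1-\lambda}$, and $\lambda$ is at least $S_0$ plus the number of points listed before its block. Summing over the blocks of each level bounds the total change by $4n2^{-S_0}$. Hence $u$ and $A$ converge uniformly on the polydisc. The limit $f=AU$ is real analytic and has all the fixed derivatives, so the method produces the listed points on it.

Take $S_0$ large. By Cauchy's estimates, $u-\mathrm{id}$ is then small and $\frac12$-Lipschitz on $[-1,1]^n$. So $u$ has a unique zero $x^*\in V$, and
$$\tfrac12\|x-x^*\|\le\|u(x)\|\le2\|x-x^*\|\qquad(x\in V).$$
Since $A$ is close to $I$ and all $a_i\le\ell$, (H2) holds.

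The point $x_k$ is listed during the first $\lceil2k/T_n\rceil$ blocks of level $n$. After these it has label $n$, and its weight never changes again. By (P3),
$$\|x_k-x^*\|\ge2^{-S_0K_n^{\lceil2k/T_n\rceil}}.$$
Any order of convergence $\tau$ therefore satisfies
$$\log\tau\le\frac{2\log K_n}{T_n}\le C_n\,\Lambda\,\frac{\log(p+2)}L\Big(\frac\Lambda L\Big)^{n-2}=C_nE_n(p,\ell).$$

Finally, suppose that $n=1$ or $2n(2n+1)\Lambda>L$. Take all $a_i=1$, choose $S_0$ large, and perform only blocks of level 1. These do not use (10). The same argument gives $\log\tau\le2\log(16\mu)$, which in these cases is again at most $C_nE_n(p,\ell)$. $\square$

Combining the two theorems gives the best order for a given degree, and the degree needed for cubic convergence.

**Corollary 4.1.** *Consider the equations $f(x)=0$ with $f:(-1,1)^n\to\mathbb R^n$ satisfying (H2), in either the $C^\infty$ or the real analytic class. Let $\ell\to\infty$.*

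*(i) For fixed $n$ and $p$, the supremum of the orders that one method of degree $p$ attains on the whole class is*
$$1+\Theta\left(\Big(\frac{\log\log\ell}{\log\ell}\Big)^{n-1}\right).$$
*In particular, if $n\ge2$ and $\tau>1$, no method of fixed degree converges with order $\tau$ on all these classes.*

*(ii) For fixed $n\ge2$, the least degree of a method that converges cubically on the whole class is*
$$\exp\Theta\big((\log\ell)^{1-1/n}\big).$$

*Proof.* Apply Theorem 3.1 with $d=n$, and Theorem 4.1. For $p\le\ell$, the logarithm of the supremum lies between $\gamma_nE_n(p,\ell)$ and $C_nE_n(p,\ell)$. This gives (i).

For (ii), put $L=\log\ell$. If $p\le L$, then $E_n(p,\ell)=O((\log L)^n/L^{n-1})$ tends to zero, so cubic convergence is impossible for large $\ell$. If $L\le p\le\ell$, then $E_n(p,\ell)$ is comparable to $(\log p)^n/L^{n-1}$. Cubic convergence is therefore impossible when $\log p$ is below a small multiple of $L^{1-1/n}$, and it is attained when $\log p$ exceeds a large multiple of $L^{1-1/n}$. $\square$
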